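# The asymptotic resolution of density-ratio change-point detection with Gaussian kernel dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NOUGAT change-point detector estimates a density ratio with $L$ Gaussian kernels, whose centres are selected from the data by the coherence rule. This paper determines which changes such a model retains. We consider i.i.d. data with a continuous positive density on a convex body of fixed dimension, in the regime $\sigma^2\ll\delta\ll\sigma$, where $\sigma$ is the bandwidth and $\delta$ the spacing of the centres. We prove that, in mean square over frequencies, the population estimator converges to an ideal low-pass filter. Its pass band is a ball whose volume is exactly the Nyquist volume of the dictionary. When the dictionary is saturated, no linear model of the same order has an asymptotically larger isotropic pass band, and in dimension two or more every lattice dictionary has a smaller one. In the mean model of NOUGAT, taking one gradient step per sample imposes a second cut-off, which we also determine exactly.

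## 1. Introduction

A change-point detector monitors a data stream and reports when its distribution changes. Without a parametric model, one approach is to estimate the ratio $r$ of the densities on two consecutive windows and test whether it departs from 1 [2]. An online detector of this kind needs a model of fixed order, and that model limits the changes to which it responds.

Ferrari, Richard, Bourrier and Bouchikhi [1] model $r-1$ by $L$ Gaussian kernels of bandwidth $\sigma$. The centres, called atoms, are either sampled from the data or selected by the coherence rule [3] with threshold $\eta_0$. Their algorithm NOUGAT updates the coefficients by one gradient step per sample, while the variant dRuLSIF solves the least-squares problem exactly. They express the mean of the detection statistic through the correlation matrix of the dictionary. This leaves open how much of a given change is retained, and how much could be gained with another dictionary, kernel or solver.

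We answer these questions for oscillating changes of a continuous positive density on a convex body of unit volume in $\mathbb R^k$. The dimension is fixed, the dictionary is built from i.i.d. pre-change data, and its spacing $\delta$ satisfies $\sigma^2\ll\delta\ll\sigma$. Convergence is in mean square over frequencies. Write $v_k$ for the volume of the unit ball.

- The population estimator becomes an ideal low-pass filter with an explicit local cut-off. For a saturated coherence dictionary without regularization, the cut-off is $2\pi(L/v_k)^{1/k}$ everywhere. Above it, no choice of coefficients recovers a positive fraction of the change.
- No $L$-dimensional model has a larger isotropic pass band. A lattice dictionary needs more atoms to match this band, by a factor equal to an inverse sphere-packing density.
- In the mean model of NOUGAT with test window $N$, the cut-off is also at most $\sqrt{\log N}/\sigma$. For $k=1$, reaching the cut-off of a saturated dictionary requires $\log(1/\eta_0)\log N\ge 2.758\ldots$ in the limit, and this constant is sharp.

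Section 2 describes the estimator and its dictionary. Section 3 proves the low-pass limit, Proposition 2. Section 4 compares models and algorithms, and Section 5 concludes.

## 2. The estimator and its dictionary

### 2.1. Problem formulation

Let $\Omega\subset\mathbb R^k$ be compact and convex, with volume 1. The pre-change density $p_0$ is continuous and positive on $\Omega$ and zero outside. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the complex space $L^2(p_0)$. The symbol $|\cdot|$ denotes a Euclidean norm or a volume, and $B_R$ is the centred ball of radius $R$.

The post-change density is $p_1=(1+u)p_0$, so $\|u\|^2$ is the Pearson divergence. Given atoms $z_1,\dots,z_L$, put
$$
\kappa_i(y)=e^{-|y-z_i|^2/2\sigma^2},\qquad g_\theta=\sum_i\theta_i\kappa_i,\qquad H_{ij}=\langle\kappa_i,\kappa_j\rangle .
$$
Let $h_0$ and $h_1$ be the means of the vector $(\kappa_i)$ under $p_0$ and $p_1$. The fitting criterion of [1] and the population value of its detection statistic are
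$$
\mathcal C(\theta)=\tfrac12\|u-g_\theta\|^2,\qquad \bar g=\theta^\top h_1=\langle g_\theta,1+u\rangle .
$$

### 2.2. Density-ratio estimation

Let $\Pi$ be the orthogonal projection onto the span of the $\kappa_i$. The operator $\mathcal Kf=\sum_i\langle f,\kappa_i\rangle\kappa_i$ has the same nonzero eigenvalues as $H$, the largest being $\zeta_{\max}$.

With window averages replaced by expectations, dRuLSIF returns $\theta=(H+\nu I)^{-1}(h_1-h_0)$, where $\nu\ge0$. Thus $g_\theta=\psi(\mathcal K)u$, with $\psi(\zeta)=\zeta/(\zeta+\nu)$ and $\psi(0)=0$. For this algorithm we set $\bar\nu=\nu$.

### 2.3. Online density-ratio estimation

While a change fills a test window of length $N$, the mean model of NOUGAT [1, Section 3.2] is
$$
\theta_j=[I-\mu(H+\nu I)]\theta_{j-1}+\mu\frac jN(h_1-h_0),\qquad \theta_0=0,
$$
with $0<\mu<2/(\zeta_{\max}+\nu)$. This model is exact when the reference averages are replaced by their expectations. Its final value satisfies $g_{\theta_N}=\psi(\mathcal K)u$, where
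$$
\psi(\zeta)=\mu\zeta\sum_{j=0}^{N-1}\Big(1-\frac jN\Big)\big(1-\mu(\zeta+\nu)\big)^j. \tag{1}
$$
Here we set $\bar\nu=\nu+1/(\mu N)$.

Appendix B shows that both filters satisfy, at every eigenvalue $\zeta$ of $H$,
$$
\psi(0)=0,\qquad |1-\psi(\zeta)|\le\min\{1,2\bar\nu/\zeta\},\qquad \bar\nu\,\psi(\zeta)\le3\zeta. \tag{2}
$$
We consider any real filter satisfying (2) and write $\Psi=\psi(\mathcal K)$. The case $\bar\nu=0$ is $\Psi=\Pi$. By the spectral theorem, $\Psi=\Psi\Pi$, $\|\Psi\|\le2$, $\|I-\Psi\|\le1$, and
$$
\|(I-\Psi)g_\theta\|^2\le2\bar\nu|\theta|^2,\qquad
\bar\nu\,\|\Psi f\|^2\le6\sum_i|\langle f,\kappa_i\rangle|^2. \tag{3}
$$

### 2.4. Dictionary construction

As in the analysis of [1], the dictionary is fixed before monitoring. We build it from $n$ i.i.d. samples of $p_0$, starting from the empty set. The coherence rule accepts a sample when its kernel value with every current atom is at most $\eta_0$. Equivalently, its distance from every atom must be at least $\sigma\sqrt{2\log(1/\eta_0)}$.

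This is random sequential packing [4, 5], whose stationary version is defined as follows. Let $\mathcal P$ be a unit-intensity Poisson process on $\mathbb R^k\times(0,\infty)$. Its points $(x,t)$ are *candidates*, with position $x$ and mark $t$. Two candidates are *neighbours* if their positions are less than 1 apart. A candidate is accepted if it has no accepted neighbour of smaller mark.

Starting from a given point, the expected number of $j$-step chains of neighbours with decreasing marks in $(0,t]$ is at most $(v_kt)^j/j!$. The same holds for increasing marks. Each candidate therefore has finitely many *ancestors*, reached by decreasing chains, so acceptance is well defined. It also has finitely many *descendants* of mark at most $t$.

The accepted positions with mark at most $t$ form a stationary ergodic set $\Lambda_t$, of intensity
$$
\rho(t)=\int_0^t\mathsf P\{(0,s)\text{ would be accepted}\}\,ds .
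$$
The function $\rho$ is continuous, nondecreasing and bounded. The integrand is at least $e^{-v_ks}$, so $\rho(t)\sim t$ as $t\to0$. For $k=1$, $\rho(\infty)=0.74759\ldots$ is Rényi's parking constant. We call any dilate of $\Lambda_t$ with $0<t<\infty$ a *finite-time packing*.

All limits are taken with $k,\Omega,p_0$ fixed, along a sequence such that
$$
a:=\sigma/\delta\to\infty,\qquad \sigma^2/\delta\to0. \tag{4}
$$
The spacing $\delta$ and the local atom density $m$ depend on the dictionary.

- **Coherence dictionary.** Here $\delta=\sigma\sqrt{2\log(1/\eta_0)}$. We assume $n\delta^k\to\tau\in(0,\infty]$, allowing $n=\infty$, and set $m(y)=\rho(\tau p_0(y))$. Condition (4) says that $\sigma^2\ll\log(1/\eta_0)\ll1$. The dictionary is called *saturated* if $\tau=\infty$.
- **Sampled dictionary.** All $n$ samples are kept, $\delta=n^{-1/k}$, and $m=p_0$.

In both cases $L\le C\delta^{-k}$. Appendix A proves two further properties.

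**(D1)** $\limsup\delta^k\mathsf EL\le\int_\Omega m$.

**(D2)** Let $Q\subset\Omega$ be a closed cube and $0<\rho'<\min_Qm$. There is a finite-time packing $\Lambda$ of intensity $\rho'$, with law fixed along the sequence, which can be coupled with the dictionary so that
$$
\mathsf E\,\#\{\lambda\in\Lambda:\ \delta\lambda\in Q\text{ and }\delta\lambda\text{ is not an atom}\}=o(\delta^{-k}).
$$

In units of $1/\delta$, the two cut-offs will be
$$
R(y)=2\pi\Big(\frac{m(y)}{v_k}\Big)^{1/k},\qquad
R_*^2=\lim a^{-2}\log_+\frac{\sigma^k}{\bar\nu}\in[0,\infty]. \tag{5}
$$
The filter may depend on the dictionary, but not on the change. We assume that the limit in (5) exists in probability and is deterministic.

### 2.5. Related works

The coherence rule yields finite dictionaries on compact sets [3], and Honeine [6] bounds its approximation errors in the kernel space. Nyström guarantees relate the number of atoms to an effective dimension, up to constant and logarithmic factors [7]. Exact formulas are available when atoms are drawn by volume sampling [8]. We obtain the exact asymptotic constant for the two dictionaries used in [1].

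The closest results concern wide Gaussian kernels. For a fixed finite set of centres, their limit is governed by polynomials [9]. On an infinite grid they recover band-limited functions [10]. Schlumprecht and Sivakumar [11] extended this to centres on the line whose exponentials form a Riesz basis. The multivariate theorem in [12] assumes a Riesz basis for a convex body close to a ball, and recovers functions band-limited to a smaller ball. We assume no Riesz basis and reach the full Nyquist volume in every dimension, although in an averaged sense.

Our dimension count follows Landau [13]. Specially constructed sets are known to sample at nearly his critical density for spectra of any shape [14], and completeness of random exponentials is studied in [15, 16]. We also use mass transport [17] and the negative second moment identity from random matrix theory [18]. Ma and Belkin [19] observed that $N$ gradient steps with a Gaussian-type kernel reach only frequencies of order $\sqrt{\log N}$. Section 4.3 determines when this restriction meets that of the dictionary.

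## 3. Theoretical analysis

Fix a bounded measurable envelope $\phi$ on $\Omega$. For $\xi\in\mathbb R^k$, define
$$
e_\xi(y)=e^{i\xi^\top y/\delta},\qquad u_\xi=\phi e_\xi,\qquad
\chi_\xi(y)=\mathbf 1\{|\xi|<R(y)\},\qquad \chi^*_\xi=\chi_\xi\mathbf 1\{|\xi|<R_*\}.
$$
For a random family $f=(f_\xi)$, put $[\![f]\!]^2=\mathsf E\int_{\mathbb R^k}\|f_\xi\|^2d\xi$. We will show that each term on the right of
$$
\Psi u-\chi^*u=-(I-\Psi)\chi^*u+\Psi(1-\chi)u+\Psi(\chi-\chi^*)u \tag{6}
$$
tends to zero in this norm.

Write $G_b(x)=e^{-|x|^2/2b^2}$ and $W_x(\omega)=e^{-ix^\top\omega}$. For finitely supported coefficients $c=(c_\lambda)$ on a uniformly separated set, let $\hat c=\sum_\lambda c_\lambda W_\lambda$. For $b\ge1$,
$$
\int\Big|\sum_\lambda c_\lambda G_b(x-\lambda)\Big|^2dx
=b^{2k}\int e^{-b^2|\omega|^2}|\hat c(\omega)|^2d\omega\le Cb^{2k}|c|^2, \tag{7}
$$
where $C$ depends only on $k$ and the separation. The equality is Plancherel's identity. The inequality follows by bounding the row sums of the Gram matrix, whose entries are $(\pi b^2)^{k/2}e^{-|\lambda-\lambda'|^2/4b^2}$.

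### 3.1. Exponentials of a random packing

Let $\Lambda$ be a finite-time packing of intensity $\rho'$, and let $S$ be a bounded measurable set with $|S|>(2\pi)^k\rho'$. For $\Gamma\subset\mathbb R^k$, let $M(\Gamma)$ be the closed span of $\{W_x:x\in\Gamma\}$ in $L^2(S)$. By scaling we may assume $\Lambda=\Lambda_t$.

We first show that $M(\Lambda)\ne L^2(S)$ almost surely. By (7), the map $A:c\mapsto\hat c$ extends to a bounded operator from $\ell^2(\Lambda)$ to $L^2(S)$. Let $U$ be the partial isometry in its polar decomposition. It is the strong limit of $A(A^*A+\epsilon I)^{-1/2}$ as $\epsilon\to0$, so it is measurable in $\Lambda$. Moreover, $UU^*$ is the projection onto $M(\Lambda)$. Define
$$
T(\lambda,x)=|\langle W_x,U\mathbf 1_\lambda\rangle_{L^2(S)}|^2 .
$$
Parseval's and Plancherel's identities give
$$
\sum_{\lambda\in\Lambda}T(\lambda,x)=\|UU^*W_x\|^2_{L^2(S)},\qquad \int T(\lambda,x)\,dx\le(2\pi)^k .
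$$

Translating $\Lambda$, $\lambda$ and $x$ together multiplies all exponentials by the same unimodular function, so it leaves $T$ unchanged. Decomposing space into unit cells and using stationarity, we obtain
$$
\mathsf E\int_{[0,1)^k}\sum_{\lambda\in\Lambda}T(\lambda,x)\,dx
=\mathsf E\sum_{\lambda\in\Lambda\cap[0,1)^k}\int T(\lambda,x)\,dx\le(2\pi)^k\rho'<|S| .
$$
If $M(\Lambda)=L^2(S)$ almost surely, the left side would equal $|S|$. This translation-invariant event therefore has probability less than one, and hence zero by ergodicity.

Next, suppose that $M(\Gamma)\ne L^2(S)$. Then
$$
Z(\Gamma)=\{x:W_x\in M(\Gamma)\}
$$
has Lebesgue measure zero. Indeed, for a nonzero $f\perp M(\Gamma)$, the function $x\mapsto\langle W_x,f\rangle_{L^2(S)}$ is real analytic, is not identically zero, and vanishes on $Z(\Gamma)$.

Call $\lambda\in\Lambda$ *redundant* if $M(\Lambda\setminus\{\lambda\})$ is a proper subspace containing $W_\lambda$. By the Mecke formula [20], the expected number of redundant points is
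$$
\mathsf E\int_0^t\!\!\int\mathbf 1\{x\text{ is accepted and redundant in the packing of }\mathcal P\cup\{(x,s)\}\}\,dx\,ds. \tag{8}
$$
Adding $(x,s)$ can alter only the status of its descendants, of which finitely many have mark at most $t$. The other accepted positions thus form a set $\Gamma$ of positions of $\mathcal P$ that differs from $\Lambda$ in finitely many points.

For fixed $\mathcal P$, there are only countably many such sets. The union of the $Z(\Gamma)$ over those with $M(\Gamma)\ne L^2(S)$ is null, so (8) vanishes. Since $M(\Lambda)$ is almost surely proper, we have proved the following.

**Proposition 1.** *Let $\Lambda$ be a finite-time packing of intensity $\rho'$, and let $S$ be bounded and measurable with $|S|>(2\pi)^k\rho'$. Almost surely, every $\lambda\in\Lambda$ satisfies*
$$
d(\lambda):=\operatorname{dist}_{L^2(S)}\big(W_\lambda,M(\Lambda\setminus\{\lambda\})\big)>0 .
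$$

### 3.2. Analysis in the pass band

The first term of (6) is zero if $R_*=0$, so assume $R_*>0$. Fix a closed cube $Q\subset\Omega$, a number $\epsilon\in(0,1)$, and radii satisfying
$$
0<R'<\min\{R_*,\min_QR\},\qquad R'<R_1<R_2,\qquad R_1<R_* .
$$

#### 3.2.1. Localized combinations of atoms

Take $\Lambda$ from (D2), with $\rho'=v_k(R'/2\pi)^k$. Proposition 1 applies with $S=B_{R_1}$. By monotone convergence, there is a fixed $\beta>0$ such that the points with $d(\lambda)\ge\beta$ have intensity greater than $(1-\epsilon)\rho'$. Let $J$ consist of those points for which $\delta\lambda$ is an atom in $Q$. Then
$$
\liminf\delta^k\,\mathsf E\,\#J\ge(1-\epsilon)\rho'|Q|. \tag{9}
$$

Consider the Gram matrix of $(W_\lambda)_{\lambda\in J}$ in $L^2(B_{R_1})$. Each diagonal entry of its inverse is the inverse squared distance from one vector to the span of the others. The trace of the inverse is therefore at most $\#J/\beta^2$, and at most $\epsilon\,\#J$ eigenvalues lie below $\epsilon\beta^2$. Hence there is a space of coefficients, of dimension at least $(1-\epsilon)\#J$, on which
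$$
\int_{B_{R_1}}|\hat c|^2\ge\epsilon\beta^2|c|^2 .
$$
Let $F\subset L^2(\mathbb R^k)$ be the corresponding space of functions $f=\sum_\lambda c_\lambda G_a(\cdot-\lambda)$. By (7),
$$
\int|f|^2\ge\epsilon\beta^2a^{2k}e^{-a^2R_1^2}|c|^2. \tag{10}
$$
In particular, $\dim F\ge(1-\epsilon)\#J$.

Let $Q^+$ be the cube $Q/\delta$ enlarged by $2R_2a^2$ on each side. By (4), $\delta^k|Q^+|\to|Q|$. Outside $Q^+$,
$$
G_a(x-\lambda)\le e^{-a^2R_2^2}G_{\sqrt2a}(x-\lambda)\qquad(\lambda\in J).
$$
Let $\hat f(\omega)=\int f(x)e^{-ix^\top\omega}dx$. Applying (7) with $b=\sqrt2a$ and with $b=1$ gives
$$
\int_{\mathbb R^k\setminus Q^+}|f|^2\le Ca^{2k}e^{-2a^2R_2^2}|c|^2,\qquad
\int_{|\omega|>R_2}|\hat f|^2\le Ca^{2k}e^{-(a^2-1)R_2^2}|c|^2 .
$$
Both bounds are negligible relative to (10). Thus, uniformly over unit vectors $f\in F$ and over realizations,
$$
\int_{B_{R_2}}\big|\widehat{\mathbf 1_{Q^+}f}\big|^2=(2\pi)^k(1-o(1)). \tag{11}
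$$

#### 3.2.2. Approximation of an oscillation

Let $P$ project $L^2(\mathbb R^k)$ onto $F$, and put $w_\xi(x)=\mathbf 1_{Q^+}(x)e^{i\xi^\top x}$. Summing (11) over an orthonormal basis of $F$ yields
$$
\int_{B_{R_2}}\|w_\xi-Pw_\xi\|^2_{L^2(\mathbb R^k)}d\xi
=v_kR_2^k|Q^+|-(2\pi)^k(1-o(1))\dim F .
$$
The function $f_\xi(y)=(Pw_\xi)(y/\delta)$ is a combination of dictionary kernels. Since $p_0$ is bounded and $|\delta Q^+\setminus Q|\to0$, inequality (9) gives
$$
\limsup\mathsf E\int_{B_{R'}}\|\mathbf 1_Qe_\xi-f_\xi\|^2d\xi
\le2(\max p_0)\,v_k|Q|\,\big(R_2^k-(1-\epsilon)^2R'^k\big). \tag{12}
$$

By (10), the coefficients $c$ of $f_\xi$ satisfy
$$
\bar\nu|c|^2\le C\,\frac{\bar\nu}{\sigma^k}\,e^{a^2R_1^2}.
$$
This bound does not depend on $\xi$, and it tends to zero in probability because $R_1<R_*$. By (3),
$$
\|(I-\Psi)\mathbf 1_Qe_\xi\|\le\min\big\{1,\ \|\mathbf 1_Qe_\xi-f_\xi\|+\sqrt{2\bar\nu}\,|c|\big\}.
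$$
Taking the upper limit along the sequence, and then letting $\epsilon\downarrow0$ and $R_2\downarrow R'$ in (12), we obtain
$$
\mathsf E\int_{B_{R'}}\|(I-\Psi)\mathbf 1_Qe_\xi\|^2d\xi\to0. \tag{13}
$$

The linear map sending $\varphi(y,\xi)$ to the family $(I-\Psi)[\varphi(\cdot,\xi)e_\xi]$ is a contraction from $L^2(p_0\,dy\,d\xi)$ to the norm $[\![\cdot]\!]$. By (13), it tends to zero on the indicator of every product of closed cubes contained in
$$
\{(y,\xi):\ y\in\operatorname{int}\Omega,\ |\xi|<\min(R(y),R_*)\}.
$$
This set is open because $R$ is continuous, so these indicators span a dense subspace of its $L^2$ space. Consequently,
$$
[\![(I-\Psi)\chi^*u]\!]\to0,\qquad\text{and in particular}\qquad[\![(I-\Pi)\chi u]\!]\to0. \tag{14}
$$

### 3.3. Analysis in the stop band

#### 3.3.1. Frequencies above the dictionary cut-off

The pass band uses up the dimension of the model. To see this, let $f_1,\dots,f_L$ be an orthonormal basis of the range of $\Pi$. Plancherel's identity gives
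$$
\int\|\Pi u_\xi\|^2d\xi=(2\pi\delta)^k\sum_j\int|\phi|^2|f_j|^2p_0^2\,dy. \tag{15}
$$
By (5), $[\![\chi u]\!]^2=(2\pi)^k\int|\phi|^2p_0\,m\,dy$. Since $\chi_\xi$ vanishes for large $|\xi|$, expanding the square and using (14) gives
$$
[\![\Pi u-\chi u]\!]^2=[\![\Pi u]\!]^2-[\![\chi u]\!]^2+o(1).
$$

Choose a constant $K$ and a bounded $\phi'$ with $(|\phi|^2+|\phi'|^2)p_0=K$ on $\Omega$, and let $u'_\xi=\phi'e_\xi$. Adding the identities for $\phi$ and $\phi'$, we find
$$
[\![\Pi u-\chi u]\!]^2+[\![\Pi u'-\chi u']\!]^2
=K(2\pi)^k\Big(\delta^k\mathsf EL-\int_\Omega m\Big)+o(1).
$$
By (D1), both terms on the left tend to zero. Together with (14), this implies
$$
[\![\Psi(1-\chi)u]\!]\le2[\![\Pi(1-\chi)u]\!]\to0. \tag{16}
$$

#### 3.3.2. Frequencies above the regularization cut-off

Fix $\xi$ with $|\xi|>R_*$. Choose $b>0$ so that $\vartheta=b^2/(1+b^2)$ satisfies $\vartheta|\xi|^2>R_*^2$. Let $w$ be continuous with compact support in the interior of $\Omega$. Let $w_\sigma$ be its convolution with the density of $\mathcal N(0,b^2\sigma^2I)$, and set $f=w_\sigma e_\xi/p_0$ on $\Omega$.

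The product of $\kappa_i$ with a translate of that density is a Gaussian function of variance $\vartheta\sigma^2$. Integrating its Fourier transform against $w$ gives
$$
\Big|\int_{\mathbb R^k}w_\sigma e_\xi\kappa_i\,dy\Big|
\le(\max|w|)\,(2\pi\sigma^2)^{k/2}e^{-\vartheta a^2|\xi|^2/2}.
$$
Outside $\Omega$ we have $|w_\sigma|\le Ce^{-c_0/\sigma^2}$ for some $c_0>0$. That part of the integral is negligible, because $a^2=o(\sigma^{-2})$ by (4). Using (3) and $L\sigma^k\le Ca^k$, we obtain
$$
\|\Psi f\|^2\le Ca^k\,\frac{\sigma^k}{\bar\nu}\,e^{-\vartheta a^2|\xi|^2}\to0
$$
in probability.

Now $w_\sigma\to w$ uniformly, and $w/p_0$ can be chosen arbitrarily close to $\chi_\xi\phi$ in $L^2(p_0)$. Since $\|\Psi\|\le2$, it follows that $\|\Psi\chi_\xi u_\xi\|\to0$ in probability. Bounded convergence on $R_*<|\xi|\le\max R$ yields
$$
[\![\Psi(\chi-\chi^*)u]\!]\to0. \tag{17}
$$

Substituting (14), (16) and (17) into (6) proves the main result.

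**Proposition 2.** *Let $p_0$ be as in Section 2.1. Consider a coherence or sampled dictionary in the regime (4), and a filter satisfying (2) and (5). For every bounded measurable $\phi$,*
$$
\mathsf E\int_{\mathbb R^k}\Big\|\Psi(\phi e_\xi)-\mathbf 1\{|\xi|<\min(R(\cdot),R_*)\}\,\phi e_\xi\Big\|^2d\xi\longrightarrow0 .
$$

### 3.4. Behavior in the presence of a change-point

Let $\phi$ be real with $|\phi|\le1/2$, and consider the change
$$
u(y)=\phi(y)\cos(\xi^\top y/\delta)-c_\xi, \tag{18}
$$
where the constant $c_\xi$ makes $p_1=(1+u)p_0$ integrate to one. For $\xi\ne0$, the Riemann–Lebesgue lemma gives $c_\xi\to0$ and $\|u\|^2\to\frac12\int\phi^2p_0$.

Take real parts in Proposition 2, and apply the same lemma to $\bar g=\langle\Psi u,1+u\rangle$ and to $\min_\theta\mathcal C(\theta)=\frac12\|u-\Pi u\|^2$. This gives the following.

**Proposition 3.** *Under the assumptions of Proposition 2, draw $\xi$ from any fixed probability density, independently of the dictionary and filter. For the change (18), in probability,*
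$$
\bar g\to\frac12\int_{\{y:\,|\xi|<\min(R(y),R_*)\}}\phi^2p_0\,dy,\qquad
\min_\theta\mathcal C(\theta)\to\frac14\int_{\{y:\,|\xi|\ge R(y)\}}\phi^2p_0\,dy .
$$

The second limit bounds the error of every coefficient vector from below. It therefore applies to the stochastic algorithms themselves, with any windows and step size, and without an independence assumption.

## 4. Performance comparison

In this section the coherence dictionary is saturated, so its cut-off is the constant
$$
R=2\pi\big(\rho(\infty)/v_k\big)^{1/k}.
$$
By (5), a sampled dictionary of the same size has a local cut-off frequency $p_0(y)^{1/k}$ times as large. The coherence rule thus equalizes the resolution over $\Omega$.

### 4.1. Arbitrary models of the same order

For any $L$-dimensional subspace of $L^2(p_0)$ with projection $\Pi$, define its frequency response
$$
\Phi(\xi)=\|\Pi(p_0^{-1/2}e_\xi)\|^2\in[0,1].
$$
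Identity (15) holds for every subspace. It gives
$$
\int\Phi=(2\pi\delta)^kL=|B_{R_L}|,\qquad R_L:=2\pi\delta(L/v_k)^{1/k}. \tag{19}
$$
If $w$ is nonincreasing, then $(w(|\xi|)-w(R_L))(\mathbf 1_{B_{R_L}}(\xi)-\Phi(\xi))\ge0$. Integrating and using (19) bounds every weighted average of $\Phi$ by that of an ideal low-pass filter.

For the coherence dictionary, Proposition 2 with $\phi=p_0^{-1/2}$ shows that $\sqrt\Phi\to\mathbf 1_{B_R}$ in mean square. Hence $\mathsf E\int|\Phi-\mathbf 1_{B_R}|\to0$, and $R_L\to R$ in probability by (19).

**Proposition 4.** *For every $L$-dimensional subspace of $L^2(p_0)$ and every bounded nonincreasing $w\ge0$,*
$$
\int w(|\xi|)\,\Phi(\xi)\,d\xi\le\int_{B_{R_L}}w(|\xi|)\,d\xi .
$$
*For a saturated coherence dictionary in the regime (4), the difference between the two sides tends to zero in mean.*

In this sense, no other kernel, selection rule or feature map of the same order improves on the model of [1].

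### 4.2. Lattice dictionaries

A regular grid does not attain this bound. Let $p_0$ be uniform, and let $\Gamma$ be a fixed lattice with $\rho(\infty)$ points per unit volume. Take as atoms the points of $\delta\Gamma$ within distance $\sigma/\sqrt\delta$ of $\Omega$. This margin tends to zero, so $\delta^kL\to\rho(\infty)$, as for the coherence dictionary.

Let $\Gamma^*=\{\omega:\omega^\top\gamma\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}$, and let $\mathcal V$ be its Voronoi cell. Poisson summation gives
$$
\sum_{\gamma\in\Gamma}e^{i\xi^\top\gamma}G_a(x-\gamma)
=\rho(\infty)(2\pi a^2)^{k/2}\sum_{\omega\in\Gamma^*}e^{-a^2|\xi+\omega|^2/2}e^{i(\xi+\omega)^\top x}.
$$
For $\xi$ in the interior of $\mathcal V$, the sum over $\omega\ne0$ is negligible relative to the term $\omega=0$, uniformly in $x$. For $x\in\Omega/\delta$, the omitted lattice points contribute at most $Ca^ke^{-1/(4\delta)}$. This is also negligible, since $a^2=o(1/\delta)$.

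Thus $\Phi(\xi)\to1$ inside $\mathcal V$. Since $|\mathcal V|=(2\pi)^k\rho(\infty)=|B_R|$, identity (19) leaves no mass outside. Finally, the inscribed ball of $\mathcal V$ has volume $\Delta|\mathcal V|$, where $\Delta$ is the sphere-packing density of $\Gamma^*$.

**Proposition 5.** *For uniform $p_0$ and the lattice dictionary above, in the regime (4), $\Phi\to\mathbf 1_{\mathcal V}$ in $L^1$. The largest centred ball in its pass band has radius $\Delta^{1/k}R$, which is smaller than $R$ whenever $k\ge2$.*

To reach the same frequency in all directions, a lattice therefore needs $1/\Delta$ times as many atoms. Classical packing bounds [21] make this factor at least $1.10$ for $k=2$, at least $2.68$ for $k=6$, and at least $2^{(0.599-o(1))k}$ for large $k$.

### 4.3. NOUGAT and dRuLSIF

Population dRuLSIF with $\nu=0$ has $R_*=\infty$ and attains the dictionary cut-off. For NOUGAT, we use
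$$
c_0\sigma^k\le\zeta_{\max}\le C\sigma^ka^k .
$$
The lower bound follows from any diagonal entry of $H$ and the convexity of $\Omega$. The upper bound follows from (7).

Every stable step size thus satisfies $\sigma^k/\bar\nu\le\mu N\sigma^k\le CN$. Conversely, $\nu=0$ and $\mu=1/\zeta_{\max}$ give $\sigma^k/\bar\nu\ge Na^{-k}/C$. Substituting $a^{-2}=2\log(1/\eta_0)$ into (5) leads to the last result.

**Proposition 6.** *Consider a saturated coherence dictionary in the regime (4), and suppose that $\log(1/\eta_0)\log N\to b\in[0,\infty]$. In the mean model of NOUGAT, every stable tuning satisfying (5) has cut-off at most $\min\{R,\sqrt{2b}\}$. The tuning $\nu=0$, $\mu=1/\zeta_{\max}$ attains this value. The dictionary cut-off is therefore attainable if and only if*
$$
b\ge2\pi^2\big(\rho(\infty)/v_k\big)^{2/k},
$$
*which equals $2.758\ldots$ for $k=1$.*

When this condition fails, raising $\eta_0$ adds atoms without widening the pass band of the mean model.

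## 5. Conclusion

In the regime $\sigma^2\ll\delta\ll\sigma$, Gaussian dictionaries built from the data act, on average over frequencies, as ideal low-pass filters of Nyquist volume. A saturated coherence dictionary attains the best isotropic resolution available to a model of its order, whereas lattices in dimension two or more do not. The remaining loss comes from regularization and from the online update, and we determined it for the mean model of NOUGAT.

The proof gives no rate of convergence and no guarantee for each individual frequency. It does not cover bandwidths comparable to the spread of the data, such as those given by the median heuristic. We have also not analyzed fluctuations, so a vanishing mean statistic does not exclude detection with sufficiently long windows. These questions remain open.

## Appendix A. Proof of (D1) and (D2)

**Coupling.** Give each candidate $(x,t)\in\mathcal P$ with $\delta x\in\Omega$ the arrival time $t/p_0(\delta x)$. Arrivals occur at total rate $\delta^{-k}$, and the successive points $\delta x$ are i.i.d. with density $p_0$. We use them as the training samples. The $n$-th arrival time $s_n$ converges in probability to $\tau$, where $\tau=1$ for the sampled dictionary and $s_\infty=\infty$.

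**Sampled dictionary.** Property (D1) is immediate. Packing $\mathcal P$ with exclusion distance $\ell$ up to mark $t$ gives intensity $\ell^{-k}\rho(t\ell^k)$, which tends to $t$ as $\ell\to0$. We can therefore fix $\ell>0$ and $t<\min_Qp_0$ so that this intensity is $\rho'$. With probability tending to one, all points of this packing in $Q/\delta$ arrive before $s_n$. Their number is always $O(\delta^{-k})$, which proves (D2).

**Coherence dictionary.** Call a candidate in $\Omega/\delta$ *discordant* if the coherence rule, run indefinitely, and the stationary packing decide differently on it. We claim that, for fixed $t<\infty$,
$$
\mathsf E\,\#\{\text{discordant candidates of mark at most }t\}=o(\delta^{-k}). \tag{20}
$$

Insert a candidate of fixed mark at most $t$ at $y/\delta$, with $y$ interior to $\Omega$. Let $\mathcal A$ consist of this candidate and its ancestors. The members of $\mathcal A$ and their neighbours of mark at most $2t$ form a finite configuration with distinct marks. After recentring, its law does not depend on $\delta$.

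The ratio of the values of $p_0(\delta\,\cdot)$ at two neighbours in $\Omega/\delta$ tends uniformly to 1. Hence, with probability tending to one, $\mathcal A$ lies in $\Omega/\delta$ at distance greater than 1 from the boundary, and the neighbours arriving before each member of $\mathcal A$ are exactly those of smaller mark. By induction on the marks, the two rules then agree on $\mathcal A$. The Mecke formula and dominated convergence prove (20).

For (D2), choose a finite $t<\tau\min_Qp_0$ with $\rho(t)=\rho'$. With probability tending to one, all points of $\Lambda_t\cap Q/\delta$ arrive before $s_n$. Their number is always $O(\delta^{-k})$, so (20) gives (D2).

For (D1), call a unit cell *blocked at $t$* if its interior is covered by the closed unit balls centred on $\Lambda_t$. Almost surely every cell is blocked at $t=\infty$. Otherwise a nonempty open set would remain uncovered, and it would contain a candidate, which would have been accepted. Only finitely many accepted points lie near a cell. The probability $q(t)$ that it is not blocked at $t$ therefore tends to zero.

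Fix $t$. Every atom belongs to at least one of three groups.

- **Atoms accepted by the stationary packing.** Their marks are at most $s_np_0(\delta x)$. By the convergence of $s_n$ and the continuity of $\rho$, their expected number is at most $\delta^{-k}(\int m+o(1))$.
- **Discordant atoms of mark at most $2t$.** Their expected number is $o(\delta^{-k})$ by (20).
- **Atoms of mark greater than $2t$.** For small $\delta$, such an atom arrives after all its neighbours in $\Omega/\delta$ of mark at most $t$. Almost surely, its cell is therefore not blocked at $t$, or lies within distance 1 of the complement of $\Omega/\delta$ or of a discordant candidate of mark at most $t$. Each cell holds a bounded number of atoms, so this group has expected size at most $\delta^{-k}(Cq(t)+o(1))$.

Adding these bounds and letting $t\to\infty$ proves (D1).

## Appendix B. Proof of (2)

The inequalities are immediate for dRuLSIF. For NOUGAT, put $q=1-\mu(\zeta+\nu)\in(-1,1)$. Summation by parts in (1) gives
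$$
\psi(\zeta)=\frac{\zeta}{\zeta+\nu}\Big(1-\frac1N\sum_{j=1}^Nq^j\Big).
$$
The sum lies between $-1$ and $\min\{N,1/(1-q)\}$. Hence $0\le\psi(\zeta)\le1+1/N\le2$, and
$$
1-\psi(\zeta)\le\frac\nu\zeta+\frac1{\mu N\zeta}=\frac{\bar\nu}\zeta,\qquad
\psi(\zeta)-1\le\frac1N\le\mu\bar\nu\le\frac{2\bar\nu}\zeta .
$$
Finally, $\nu\psi(\zeta)\le2\zeta$, while (1) gives $\psi(\zeta)/(\mu N)\le\zeta$. Adding these two inequalities yields $\bar\nu\psi(\zeta)\le3\zeta$.
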